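# Bayesian Conditioning, Retractions in Credence, and the Price of Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ockham's razor has been justified on the ground that it minimizes retractions on the way to the truth, and it has been suggested that Bayesian updating has the same justification. This paper determines how far that is so. There is an inference problem in which a non-Bayesian agent retracts fewer than four units of credence in every world, while the retractions of every Bayesian agent are unbounded, whatever the prior. Conversely, in every problem, each convergent strategy that gives no credence to refuted answers is matched by a single prior, in all worlds at once, up to a factor of order log log n on data of size n. That factor is optimal.

## 1 The Updating Puzzle

Why should an inquirer who wants the truth update by conditioning? Dutch book arguments show that she otherwise risks a sure loss. They do not show that conditioning takes her to the true theory by a direct route.

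Kelly (2007) measures the directness of a route by the opinions retracted along it, and proves that efficient inquiry must follow Ockham's razor. In section 9 of that paper he observes that his measure of simplicity obeys the ratio formula for conditional probability, and suggests that efficiency explains the updating rule along with the bias toward simplicity. As he notes, however, the measure is not a probability. So the question remains whether real degrees of belief, updated by conditioning, can keep to the straightest path. If they always can, the theory of efficient inquiry is advice about choosing a prior. If not, it is a rival to Bayesianism.

Earlier work leaves the question open. Juhl (1993) shows that, for a broad class of solvable problems, some prior converges to the truth. Baltag, Gierasimczuk and Smets (2019) prove a similar result for conditioning a plausibility order. These results concern solvability rather than cost. Osherson, Stob and Weinstein (1988) find a price for Bayesianism, but it is paid only by computable agents. The efficiency theorem has been extended to stochastic methods (Kelly and Mayo-Wilson 2010; cf. Kelly 2011), but without isolating the effect of the updating rule. Martingale bounds on changes of mind (Leike and Hutter 2014) are stated in terms of the agent's own probabilities, whereas efficiency is assessed in every world.

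It is shown below that the two accounts are rivals. Conditioning can be worse than the best alternative by an unbounded factor, even for an ideal agent who chooses her prior and likelihoods to suit the problem. The conflict grows very slowly, however, and its exact order is log log n.

## 2 Credal Strategies

A *problem* is a pair $(K,\Pi)$, where $K$ is a non-empty set of infinite sequences of positive integers, called *worlds*, and $\Pi$ is a countable partition of $K$ into *answers*. No regularity assumptions are made. The problem is *binary* if every input is 1 or 2. Let $T_w$ be the answer true in $w$.

The finite initial segments of worlds form a tree $K_{\rm fin}$ under the extension order $\le$. For a node $e$, let $e_-$ be its parent, let $K_e$ be the set of worlds extending it, and let $\Pi_e$ be the set of answers that meet $K_e$. The *size* $\|e\|$ is the sum of the entries of $e$. For a fixed, finite alphabet, size is within a constant factor of elapsed time.

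A *credal strategy* $x$ assigns to each node $e$ a probability distribution $x_e$ on $\Pi$. One may read $x_e$ as a state of belief or as the output chances of a stochastic method. The strategy is *consistent* iff $x_e(\Pi_e)=1$ for all $e$. It is a *solution* iff $x_{w|n}(T_w)\to1$ in every world $w$.

A *prior* is a probability measure $P$ on $K$ under which the answers and the sets $K_e$ are measurable and each $K_e$ has positive probability. It determines the *Bayesian strategy* $e\mapsto P(\cdot\mid K_e)$, also written $P$. A prior is *discrete* if it is carried by countably many worlds.

Call a strategy *reflective* iff its value at each node is a convex combination of its values at the children of that node (cf. van Fraassen 1995). In a binary problem, every Bayesian strategy is consistent and reflective, by the law of total probability. The same is true if priors are merely finitely additive or if conditional probability is taken as primitive.

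## 3 Retractions in Credence

The credence retracted in passing from distribution $p$ to distribution $q$ is

$$d(p,q)=\sum_T \max\{p(T)-q(T),0\},$$

which is their total variation distance. Following section 6 of Kelly (2007), the total retractions of $x$ along $e$ are

$$R(x,e)=\sum_{()<e'\le e} d(x_{e'_-},x_{e'}),$$

and $R(x,w)=\sup_n R(x,w|n)$.

Bayesian strategies will be compared with consistent solutions. An agent who may suspend judgment, or go on believing refuted answers, can save retractions merely by waiting. A consistent agent has neither advantage. She differs from a Bayesian only in how she updates.

When the competitor always commits to a single answer, conditioning costs essentially nothing.

**Proposition 1 (conditioning matches theory choice)** *Let $x$ be a consistent solution whose values are point masses, and let $\varepsilon>0$. Then some discrete prior $P$ is a solution and satisfies $R(P,e)\le R(x,e)+\varepsilon$ for all $e$.*

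The proof is in the appendix. In particular, in Kelly's effect accounting problem some prior retracts at most $j+\varepsilon$ in worlds with $j$ effects, where $j$ is the optimal bound. So his suggestion is correct for his leading example. Trouble begins when the competitor spreads her credence over many answers.

## 4 Efficiency Does Not Imply Conditioning

An agent whose credence is concentrated is exposed to the refutation of her favorite answers. An agent whose credence is spread out must concentrate it in the end. A non-Bayesian can do that in one step, when the danger is over, at a cost of at most one. A reflective agent can do it only as the evidence branches, and nature can ration the branching.

Let $H$ denote entropy in natural units, and let $\lg$ denote the binary logarithm.

**Lemma 1 (concentration is costly)** *Let $y=\pi y'+(1-\pi)y''$ be distributions on $N$ points, and let $h\ge\max\{3,\ln N\}$. Then for some $z\in\{y',y''\}$,*

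$$H(y)-H(z)\le 5\,d(y,z)\ln h+3h^{-2}.$$

**Proof.** Assume $\pi\le1/2$. If $\pi<h^{-4}$, take $z=y''$. The entropy of a coin of bias $\pi$ is at most $2\sqrt\pi$, so

$$H(y)\le H(y'')+\pi\ln N+2\sqrt\pi\le H(y'')+3h^{-2}.$$

Otherwise both candidates satisfy $z\le h^4y$, so their relative entropies satisfy

$$D(z\|y)\le\sum_{a:\,z(a)>y(a)}\big[(z(a)-y(a))+y(a)\big]\ln\frac{z(a)}{y(a)}\le(4\ln h+1)\,d(y,z).$$

The quantities $H(y)-H(z)$ and $D(z\|y)$ have the same average over the two candidates, with weights $\pi$ and $1-\pi$. Hence one candidate satisfies the claim. ⊣

**Proposition 2 (the cost of reflection)** *For each integer $r\ge1$ there is a binary problem with the following properties.*

1. *Some consistent solution $x$ has $R(x,w)<4r$ in every world.*
2. *For all sufficiently large $n$ and every consistent, reflective strategy $y$, there is an $e$ with $\|e\|\le n$ and $R(y,e)\ge (r/200)\lg\lg n$.*

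**Proof.** A *module* is a string of inputs with four parts.

- The string $1^{k-1}2$ announces a number $k$. The possible *outcomes* are then $1,\dots,N=2^k$, each named by a string of $k$ inputs.
- A list of $N/2$ names follows, with repetitions allowed. The listed outcomes are false.
- An unlisted outcome $a$ is named.
- A last input says whether the true outcome is $a$ or the least unlisted outcome $a^*$.

A world consists of $r$ modules followed by 1s. The question asks for the $r$ outcomes.

Let $x$ be certain of the outcomes of completed modules and guess outcome 1 for each module whose $k$ is not yet announced. While a list is being presented, $x$ is uniform over the outcomes not yet listed. When the list ends, $x$ moves to $a^*$, and at the last input it moves to the truth. This is a consistent solution. Its retractions in a module total at most $3+\sum_{N/2<i\le N}1/i<4$.

For part 2, fix a large $k$ and consider one module, after $k$ has been announced. Replace $y$ by its marginal on that module's outcome. The marginal is consistent and reflective and retracts no more than $y$. Let $H$ be its current entropy, let $h$ be the number of inputs remaining in the module, and put

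$$\bar h=\max\{h,k^2\},\qquad \Psi=\ln\max\{8H,\ln\bar h\}.$$

Nature proceeds as follows until the module ends.

Case: $h\ge k^2$ and $8H\le\ln h$. The outcomes with credence below $h^{-1/4}$ have total credence at most $4H/\ln h\le1/2$. There are at most $h^{1/4}$ others. Nature finishes the current name and lists all of those others. That takes at most $k(h^{1/4}+1)\le2h^{3/4}\le h/2$ inputs, for which the list still has room. By consistency, $y$ retracts at least $1/2$. Meanwhile $\Psi$ falls by at most $\ln\ln h-\ln\ln(h/2)\le1$.

Case: otherwise. Nature presents one input, chosen by lemma 1 with parameter $\bar h$. (If only one input is possible, $y$ does not change.) Mark the new values with primes, and let $d$ be the retraction incurred. In this case $\max\{8H,\ln\bar h\}=\max\{8H,\ln\bar h'\}$. Since $\ln\bar h'\ge\frac12\ln\bar h$,

$$\Psi-\Psi'\le\frac{8\max\{H-H',0\}}{\ln\bar h'}\le80\,d+48\,\bar h^{-2}.$$

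The terms $48\bar h^{-2}$ sum to at most $144/k^2\le1$. So the total fall in $\Psi$ is at most one plus 80 times the total retractions. Initially $\Psi\ge\ln\ln N$. At the end $H=0$, so $\Psi=\ln\ln k^2$. Hence, for large $k$, the retractions in the module are at least

$$\frac{\ln\ln N-\ln\ln k^2-1}{80}\ge\frac{\ln k}{100}.$$

Nature does this in all $r$ modules, with $k=\lfloor\frac12\lg n\rfloor$. The resulting sequence has size $O(r\sqrt n\lg n)$, which is at most $n$ for large $n$. ⊣

Kelly calls a strategy *strongly beaten* when some solution has a strictly better worst-case bound in every empirical complexity class. Follow a single module by a stream in which each 2 is an effect and only finitely many effects occur. Ask for the outcome together with the number of effects. The strategy $x$, supplemented by the Ockham guess that no further effects will appear, yields the following.

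**Corollary 1 (every prior is strongly beaten)** *There is a problem with a consistent solution that retracts less than $j+4$ in every world with $j$ effects, although every Bayesian strategy has unbounded retractions over the worlds with $j$ effects, for every $j$.*

In this problem every consistent strategy with bounded retractions violates reflection at some node. A separating hyperplane then gives a gamble that the agent values more after each possible input than before it, and hence a diachronic Dutch book. Coherence over time and efficiency in finding the truth are therefore incompatible, even up to constant factors.

## 5 A General Argument for Near-Efficiency

One might expect a cleverer problem to produce a much larger gap. None does.

**Proposition 3 (some prior is nearly efficient)** *There is an absolute constant $C$ such that, for every problem and every consistent solution $x$, some discrete prior $P$ is a solution and satisfies*

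$$R(P,e)\le C\,\big(R(x,e)+1\big)\lg\lg(\|e\|+4)\qquad\text{for all } e\in K_{\rm fin}.$$

The bound does not depend on the number of answers, and one prior serves for all worlds and times. So it carries over to worst cases over any classes of worlds and to expectations under any distribution.

The proof, given in the appendix, has two main ingredients. The *hedging lemma* shows that, if at most a quarter of a set of answers can be refuted on any branch, a reflective agent can avoid the refuted ones at constant total cost. The *concentration lemma* shows that she can pass from $m$ answers to one at constant cost, provided that the evidence can still branch to a depth that is a small power of $m$.

While $x$ has moved only a little, the Bayesian holds a random sample of the answers that $x$ favors. She hedges until the remaining branching depth is about to fall below its square root, and then concentrates. If surprised, she starts again with a smaller sample. There are only about $\lg\lg n$ square roots to take.

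Let the *price of conditioning* at size $n$ be the supremum, over all problems and consistent solutions $x$, of

$$\inf_P\ \max_{\|e\|\le n}\frac{R(P,e)}{R(x,e)+1},$$

where $P$ ranges over Bayesian solutions. Propositions 2 and 3 determine it.

**Corollary 2 (the price of conditioning)** *The price of conditioning is $\Theta(\log\log n)$.*

Since proposition 2 holds for every $r$, the factor cannot be replaced by an additive term of the same order.

## 6 Conclusion

Minimizing retractions explains Ockham's razor, but it does not explain conditioning. In some problems it forbids conditioning, along with every other consistent, reflective way of updating. On the other hand, a Bayesian can import any consistent method's guarantees on retractions at a doubly logarithmic price by choosing her prior well.

Several questions remain. (1) Only the amount retracted has been counted. Errors and retraction times may carry a higher price. (2) The proof of proposition 2 also gives a lower bound of order $\log\log N$ for problems with $N$ answers. No matching upper bound in terms of $N$ alone is proved here. (3) The prior in proposition 3 is not claimed to be computable, and its likelihoods are chosen freely. The lower bound survives any restriction on priors, but the upper bound need not.

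## 8 Appendix: Proofs of Propositions

All implied constants are absolute. Lemmas 2-4 are proved in the next section.

A *plan* at $e$ is a finitely supported probability measure on $K_e$. A *planning system* assigns a plan $Q_e$ to each node so that $Q_e=Q_{e_-}(\cdot\mid K_e)$ whenever $Q_{e_-}(K_e)>0$. Its credal strategy gives answer $T$ the credence $Q_e(T)$. By lemma 2, it suffices to construct planning systems.

It is convenient to work with a finite set of *items*, each labelled by an answer, with repeated labels allowed. An item is *dead* at $e$ iff its label is not in $\Pi_e$. Consider a finitely supported measure $Q$ on pairs $(a,w)$, where $a$ is an item and $w\in K_u$ satisfies its label. Suppose that, under conditioning, the marginal of $Q$ on items retracts at most $c$ along each path from $u$ of positive probability. Then that marginal is said to be *executable at $u$ at cost $c$*. Forgetting the items yields a plan, and passing from items to their labels cannot increase retractions. Two facts will be used.

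**(A)** Conditioning $Q$ from $u$ to $t$ retracts at most $\ln(1/Q(K_t))$. For a step of conditional probability $p$ retracts at most $1-p\le\ln(1/p)$.

**(B)** What is executable at an extension of $u$ is executable at $u$ at the same cost. If $y'$ and $y''$ are executable at incomparable extensions of $u$ at costs $c'$ and $c''$, then any mixture $y$ of them is executable at $u$ at cost $\max\{d(y,y')+c',\ d(y,y'')+c''\}$.

In a finite tree, each node has *rank* at least 0, and a node has rank at least $k+1$ iff it has two incomparable extensions of rank at least $k$ (cf. Ehrenfeucht and Haussler 1989). So the rank of $u$ is the depth of the largest complete binary tree embedded in the extensions of $u$.

**Proof of proposition 1.** At the root, and whenever the data $e$ refute the current plan, adopt the point mass on a world of $K_e$ in which the answer chosen by $x_e$ is true. The successive answers adopted form a subsequence of those of $x$, so there are no more retractions. If $w$ refutes only finitely many plans, the last is the point mass on $w$. Otherwise, all sufficiently late plans select $T_w$, since $x$ is a solution. Apply lemma 2. ⊣

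**Proof of proposition 3.** The planning system is built from *episodes*. The first starts at the root. Each later one starts at the node where its predecessor ends, and that node will always have probability zero under its parent's plan. Let an episode start at $v$.

*Sure episodes.* If $x_v(T)\ge2/3$ for some answer $T$, adopt the point mass on a world in $T\cap K_v$. The episode ends when that world is refuted.

*Phases.* The remaining episodes are grouped into *phases*, each with a distribution $\mu$, a number $n$ and a finite tree $F$. If $v$ lies in the tree of the latest phase opened on the path to $v$, the episode belongs to that phase. Otherwise a new phase opens at $v$. Its distribution is $\mu=x_v$, its number $n$ is the least of the numbers $2^{2^{2^k}}$ ($k\ge0$) that is at least $\|v\|$, and its tree is

$$F=\{u\ge v:\ \|u\|\le n\ \text{ and }\ \mu(\Pi_u)\ge15/16\}.$$

*Sampling.* Let $\rho\le n$ be the rank in $F$ of the episode's starting node $v$. At most $n^{2\rho}$ leaves of $F$ extend $v$. For the extensions of $v$ of rank $\rho$ form a path, and at most $n^2$ subtrees, each of lower rank, branch off that path.

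Draw $m=\lceil256(\rho+1)\ln n\rceil$ items independently from $\mu$, as in the sparsification of mixed strategies (Lipton and Young 1994). By Hoeffding's inequality, the chance that more than $m/8$ are dead at a given leaf is at most $e^{-m/128}<n^{-2\rho}$. So fix a sample of which at most $m/8$ items are dead at each node of $F$ extending $v$.

Let $\rho_0$ be a large constant. Define a tree $U$ rooted at $v$, and item distributions $y_u$ on it, as follows.

Case: $\rho\ge\max\{\lg n,\rho_0\}$. Put $b=\lfloor\rho^{1/8}\rfloor$. Since $m=O(\rho^2)$, we have $m\le b^{20}$. Let $U$ consist of the extensions of $v$ in $F$ that have rank at least $b^4$. At each leaf $\ell$ of $U$, lemma 4 supplies a set $E_\ell$ of at most $m/4$ items. Apply lemma 3 to these sets to obtain the $y_u$. Each $y_\ell$ is then executable at $\ell$ at cost $O(1)$.

Case: $\rho<\max\{\lg n,\rho_0\}$. Let $U$ consist of all extensions of $v$ in $F$, and apply lemma 3 with $E_\ell$ the set of items dead at $\ell$. Execute $y_\ell$ by choosing one world for each item in its support. Each such item has credence $\Omega(1/m)$, so by (A) the cost is $\ln m+O(1)=O(\lg\lg n)$.

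In either case, each $y_u$ is a convex combination of the distributions at the children of $u$ in $U$. Mix the plans at the leaves with the same weights to obtain a plan at every node of $U$. These plans satisfy the condition on planning systems. Beyond a leaf of $U$, continue by conditioning. The episode ends at the first node outside $U$ that has probability zero under its parent's plan.

*Cost of a phase.* Include in the cost of each of these episodes the steps into and out of it, which retract at most one each. An episode of the first kind costs $O(1)$ and ends either outside $F$ or at a node of rank below $\sqrt\rho$. So a phase contains at most $\lg\lg n+1$ of them along any path. An episode of the second kind costs $O(\lg\lg n)$ and ends outside $F$, so there is at most one. Hence a phase with index $k$ costs $O(\lg\lg n)=O(2^k)$.

*Total cost.* Fix $e$. Sure episodes involve no internal retractions. If consecutive sure episodes select different answers, then $x$ retracts at least $1/3$ between their starts. These changes therefore cost at most $3R(x,e)$.

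Let $k^*$ be the largest index of a phase opened along $e$. Then $2^{k^*}\le2\lg\lg(\|e\|+4)$. Indices never decrease along $e$. If consecutive phases have the same index, then the later one opens at a node $u$ where the earlier distribution has $\mu(\Pi_u)<15/16$. By consistency, $x$ retracts more than $1/16$ between the two openings. So the sum of $2^k$ over all phases is at most $(16R(x,e)+2)2^{k^*}$. That gives the required bound.

*Convergence.* If infinitely many episodes occur along $w$, then all sufficiently late ones are sure episodes selecting $T_w$. Otherwise some finitely supported plan is conditioned forever along $w$ without being refuted, so it eventually becomes the point mass on $w$. Hence the planning system is a solution. Apply lemma 2 with $\varepsilon=1$. ⊣

## 9 Appendix: Lemmas

The first lemma is a version of the familiar approximation of lexicographic probabilities by ordinary ones (cf. Blume et al. 1991).

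**Lemma 2 (from plans to a prior)** *Let $y$ be the strategy of a planning system, and let $0<\varepsilon\le1$. Some discrete prior $P$ satisfies $R(P,e)\le R(y,e)+\varepsilon$ for all $e$ and is a solution if $y$ is.*

**Proof.** Call $v$ a *surprise* if it is the root or $Q_{v_-}(K_v)=0$. For the surprises other than the root, choose $\eta_v>0$ with $\sum_v\eta_v\,\mathrm{length}(v)\le\varepsilon/2$. Put $\alpha=1$ at the root, $\alpha(v)=\eta_v\alpha(v_-)$ at the other surprises, and $\alpha(e)=Q_{e_-}(K_e)\alpha(e_-)$ elsewhere. Then $\alpha$ is positive and non-increasing along paths.

Let $P$ be the normalization of the finite measure $\sum_v\alpha(v)Q_v$, summed over surprises. The restriction of that sum to $K_e$ is

$$\alpha(e)Q_e+\sum_{v>e}\alpha(v)Q_v.$$

So $P(K_e)>0$, and $P(\cdot\mid K_e)$ is within distance $\sum_{v>e}\eta_v$ of $Q_e$. These distances sum to at most $\varepsilon/2$ along any world. Both claims follow. ⊣

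For a vector $f$ indexed by items, let $|f|$ be its $\ell_1$ norm and $f(E)$ the sum of its entries on $E$. The next two proofs construct non-negative vectors of mass at least $1/2$ and normalize them at the end. Normalization takes convex combinations to convex combinations, with new weights. It takes $f,f'$ to distributions at distance at most $2|f-f'|$.

**Lemma 3 (hedging)** *Let $W$ be a set of $m$ items. Let each leaf $\ell$ of a finite tree carry a set $E_\ell\subseteq W$ of at most $m/4$ items. Then there are distributions $y_u$ on $W$, one for each node, such that:*

1. *at each non-leaf, $y_u$ is a convex combination of the distributions at the children;*
2. *at each leaf, $y_\ell(E_\ell)=0$ and the non-zero entries of $y_\ell$ are $\Omega(1/m)$;*
3. *the retractions along each path total $O(1)$.*

**Proof.** *Step 1: writing items off.* Define vectors $z_u\in[0,1]^W$ from the root onward, starting from zero. Put $z_u=z_{u_-}+v$, where $v$ has the largest mass among vectors satisfying

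$$0\le v\le 1-z_{u_-},\qquad v(E_\ell)\ge|v|/2\ \text{ for every leaf }\ell\ge u.$$

Let $Z_u=\{a:z_u(a)=1\}$. These sets increase along paths, and at a leaf $|Z_\ell|\le|z_\ell|\le2z_\ell(E_\ell)\le m/2$.

Every distribution on $W\setminus Z_u$ gives mass less than $1/2$ to $E_\ell$ for some leaf $\ell\ge u$, since otherwise a small multiple of it could be added to $v$. By the minimax theorem, there is a distribution $P_u$ on the leaves $\ell\ge u$ with

$$P_u(a\in E_\ell)\le1/2\qquad\text{for all }a\notin Z_u.\tag{1}$$

In particular, $E_\ell\subseteq Z_\ell$. Let the *baseline* $\varphi_u$ equal $1/m$ outside $Z_u$ and $0$ on $Z_u$.

*Step 2: a clock.* Working back from the leaves, put

$$c_u=\frac{|Z_u\setminus Z_{u_-}|}{m}+\frac12\min_{t\text{ a child of }u}c_t,$$

where the minimum is 0 at a leaf and $Z_{u_-}$ is empty at the root. Along a path from root to leaf, $\sum c_u\le\frac12+\frac12\sum c_u$, so $\sum c_u\le1$. At each non-leaf $u$, fix a child attaining the minimum and call it *gentle*. Its clock value is at most $2c_u$.

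*Step 3: checkpoints.* Let $A=20000$. We construct vectors $f_u$ by moving from one *checkpoint* to the next. A checkpoint is a node $u$ with a *scale* $s\ge c_u$ and a representation $f_u=\varphi_u+\sum_iJ_i$ such that:

- (a) the $J_i$ are non-negative and have disjoint supports, and each comes with a leaf $\gamma_i\ge u$ for which $J_i(E_{\gamma_i})=0$;
- (b) the non-zero entries of $f_u$ are at least $1/m$;
- (c) $\sum_i\sqrt{|J_i|}\le\sqrt{As}$, unless $u$ is a leaf.

The root is a checkpoint with $f=\varphi$ and scale equal to its clock value.

Let $u$ be a non-leaf checkpoint. If $s=0$, then $f_u=\varphi_u$, and the gentle child has the same baseline. Make every child $t$ a checkpoint with $f_t=\varphi_t$ and scale $c_t$. The step to $t$ has length at most $c_t$. In steps 4-8, assume $s>0$.

*Step 4: routes and stops.* A *route* $i$ consists of a leaf $\gamma_i\ge u$, a weight $p_i>0$ and a non-negative *load* vector $L_i$.

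The *old* routes are obtained by restricting each $J_i$ to $Z_u$ and discarding those that vanish. Call the restriction $L_i$, keep its leaf, and put $p_i=\sqrt{|L_i|/(4As)}$. By (c), these weights sum to at most $1/2$. The part $V$ of $\sum J_i$ outside $Z_u$ has $|V|\le As$.

The *new* routes $j=1,2,\dots$ have leaves drawn independently from $P_u$. Their weights are proportional to $2^{-j/4}$ and bring the total weight of all routes to 1, so $p_j\ge2^{-j/4}/11$. Their loads are chosen in step 5.

For $t\ge u$, let $p(t)$ be the total weight of the routes *through* $t$, meaning those with $\gamma_i\ge t$. Put

$$\tau(t)=\sum_{u<t'\le t}c_{t'},$$

so that $|\varphi_u-\varphi_t|\le\tau(t)$. Let $\sigma(t)$ be the least number $As2^{-k}$ ($k\ge0$) that is at least $As\,p(t)$, with $\sigma(t)=0$ if $p(t)=0$. So $\sigma$ is non-increasing along paths, and $As\,p(t)\le\sigma(t)\le2As\,p(t)$.

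A *stop* is a minimal node $t>u$ such that $t$ is a leaf, or $p(t)=0$, or $\tau(t)>\sigma(t)$. The nodes from $u$ up to, but excluding, the stops are *interior*.

Each interior node $t$ has $\tau(t)\le\sigma(t)$ and $c_t\le\sigma(t)$, so its gentle child has $\tau\le3\sigma(t)$. Hence the stop $g(t)$ reached from $t$ by following gentle children satisfies

$$\tau(g(t))\le3\sigma(t).\tag{2}$$

For route $i$, let $t_i$ be the stop on the way to $\gamma_i$ and let $u_i$ be its parent. Put $\lambda_i=\min\{1,\sigma(u_i)/\tau(t_i)\}$, reading division by zero as $\infty$, and

$$\Delta_i=\lambda_i(\varphi_u-\varphi_{t_i})+(1-\lambda_i)(\varphi_u-\varphi_{g(u_i)}).$$

By (2), $|\Delta_i|\le4\sigma(u_i)$.

*Step 5: loading the new routes.* The vector $\Delta_i$ depends on all the routes, but it is dominated by a vector that depends only on $\gamma_i$. To see this, take a leaf $\gamma$ and a number $\sigma=As2^{-k}$. Let $t$ be the first node between $u$ and $\gamma$ with $\tau(t)>\sigma$, or $\gamma$ if there is none. Let $g$ be the last node with $\tau(g)\le3\sigma$ on the path of gentle children that starts at $t_-$. Put

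$$D_\sigma(\gamma)=\min\{1,\sigma/\tau(t)\}(\varphi_u-\varphi_t)+(\varphi_u-\varphi_g),\qquad D(\gamma)=\sum_\sigma D_\sigma(\gamma).$$

Then $|D(\gamma)|\le\sum_\sigma4\sigma=8As$.

For $\gamma=\gamma_i$ and $\sigma=\sigma(u_i)$ we have $t\ge t_i$. If $t=t_i$, then $g\ge g(u_i)$. If $t>t_i$, then $\lambda_i=1$ and $g\ge t_i$. In both cases $\Delta_i\le D_\sigma(\gamma_i)\le D(\gamma_i)$.

The vector $V+\sum_ip_i\Delta_i$, summed over all routes, vanishes on $Z_u$. Assign each item $a\notin Z_u$ to the first new route $j$ with $a\notin E_{\gamma_j}$. By (1), such a route almost surely exists. Let $L_j$ be the restriction of $V+\sum_ip_i\Delta_i$ to the items assigned to $j$.

Conditional on any one leaf $\gamma_i$, a given item is assigned to $j$ with probability at most $2^{2-j}$. By the domination just proved, $\mathbb E|L_j|\le9As\,2^{2-j}$. Hence $\mathbb E\sum_j2^{j/2}|L_j|\le87As$. Fix leaves for which every item outside $Z_u$ is assigned and $|L_j|\le87As\,2^{-j/2}$ for all $j$. Since $87\cdot11^2<A$, every route, old or new, now satisfies

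$$|L_i|\le A^2s\,p_i^2,\qquad L_i(E_{\gamma_i})=0.\tag{3}$$

The loads have disjoint supports, and

$$f_u=\sum_i\big[p_i(\varphi_u-\Delta_i)+L_i\big].\tag{4}$$

*Step 6: the vectors.* Each route makes two weighted deposits:

- at $t_i$, the vector $\varphi_{t_i}+L_i/(p_i\lambda_i)$, with weight $p_i\lambda_i$;
- at $g(u_i)$, the vector $\varphi_{g(u_i)}$, with weight $p_i(1-\lambda_i)$.

For an interior node or stop $t$, let $\pi(t)$ be the total weight deposited at nodes $\ge t$, and let $f_t$ be the weighted average of those deposits. If $\pi(t)=0$, let $f_t=\varphi_t$. By (4), this agrees with the given $f_u$.

A route through an interior node $t$ makes both deposits beyond $t$, so $\pi(t)\ge p(t)>0$. Hence $f_t$ is a convex combination of the vectors at the children of $t$.

*Step 7: each stop $t$ is a checkpoint of scale $\tau(t)$.* We have

$$f_t=\varphi_t+\sum_{i:\,t_i=t}L_i/\pi(t),$$

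so (a) holds. If $p(t)=0$, the sum is empty and there is nothing more to check.

Otherwise the routes through $t$ share the value $\lambda=\min\{1,\sigma(t_-)/\tau(t)\}$, and $\pi(t)\ge\lambda p(t)$. By (3),

$$\Big(\sum_{i:\,t_i=t}\sqrt{|L_i|/\pi(t)}\Big)^2\le\frac{A^2s\,p(t)}{\lambda}\le A\max\{\sigma(t),\tau(t)\}.\tag{5}$$

If $t$ is not a leaf, then $\tau(t)>\sigma(t)$, so (c) holds.

For (b), only items $a\in Z_t$ with $L_i(a)>0$ and $t_i=t$ need checking. If $a\in Z_u$, then $L_i(a)=f_u(a)\ge1/m$. If $a\notin Z_u$, then $L_i(a)\ge\sum_kp_k\Delta_k(a)\ge\pi(t)/m$. Either way, $f_t(a)\ge1/m$.

*Step 8: the length of a path from $u$ to a stop.* At an interior node $t$, regard $f_t$ as a weighted average of two kinds of *pieces*.

- Each route through $t$ is one piece, with weight $p_i$ and value $\varphi_u-\Delta_i+L_i/p_i$.
- Each second deposit beyond $t$ made by a route not through $t$ is one piece. Such a deposit lies at $g(t)$, so its value is $\varphi_{g(t)}$.

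By (2), (3) and the bound on $|\Delta_i|$, every piece has a value within $2A^2s\,p(t)$ of $\varphi_u$.

Let $t'$ be an interior child of $t$, and let $\nu$ be the weight of the pieces at $t$ that are not pieces at $t'$. Since $\pi(t')\le\pi(t)$, the normalized weightings at $t$ and $t'$ share mass at least $1-\nu/\pi(t)$. Therefore

$$|f_t-f_{t'}|\le4A^2s\,p(t)\,\frac{\nu}{\pi(t)}\le4A^2s\,\nu.$$

Along a path, each route ceases to be a piece at most once, and so does each second deposit. So the values of $\nu$ sum to at most 2, and the interior steps have total length at most $8A^2s$.

By (5), the last step, to a stop $t$, has length at most $2A^2s+\tau(t)+A(As+\tau(t))$. So the whole path has length $O(s+\tau(t))$.

*Step 9: conclusion.* Along a path from root to leaf, the scales of the checkpoints sum to $\sum c_u\le1$. So the vectors $f$ travel a total distance $O(1)$, and their masses lie between $1/2$ and a constant. Every leaf is a checkpoint, so $f_\ell(E_\ell)=0$ by (a). Normalizing, and using (b), gives the lemma. ⊣

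**Lemma 4 (concentration)** *Let $b$ be a sufficiently large integer, and let $m\le b^{20}$. Let $u$ have rank at least $b^4$ in a finite subtree of $K_{\rm fin}$, and suppose that at most $m/8$ of the $m$ items are dead at each extension of $u$ in that subtree. Then there is a set $E$ of at most $m/4$ items such that every distribution vanishing on $E$ is executable at $u$ at cost $O(1)$.*

**Proof.** *Step 1: a quiet subtree.* Embed a complete binary tree of depth $b^4$ in the extensions of $u$. It contains a complete subtree of depth $b^3$ in which, apart from the set $D$ of items dead at the subtree's root, at most $m/b$ items are dead at any node. Otherwise one could advance $b^3$ levels $b$ times in succession and lose more than $m$ items. Work in this subtree and name its nodes by strings of 0s and 1s.

*Step 2: combs.* The *comb* with $h$ teeth at a string $s$ has *teeth* $s0^{i-1}1$, for $1\le i\le h$, and *end* $s0^h$.

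Give the items distinct 20-digit numbers in base $b$. There are twenty rounds, and in round $j$ a *class* is the set of items with a given $j$th digit. Put $L_0=\ln b$ and $L_{k+1}=2\ln L_k$, stopping at the first value that is at most 100. A round consists of an *amplifying* comb with $h=b^2$ teeth for each $L_k>100$, in order, followed by a *sorting* comb with $b$ teeth. A copy of the next comb begins at every tooth, and at the end, of the preceding one.

Since $L_{k+1}\le\sqrt{L_k}$ whenever $L_k>100$, the construction fits within depth $b^3$. For the same reason, over the amplifying combs of a round,

$$\sum_k1/L_k=O(1),\qquad\prod_k(1+L_k^2)\le(\ln b)^6.$$

*Step 3: usable items.* Define usability by working backward.

- At a node where the construction terminates, an item is *usable* iff it is not dead.
- At an amplifying comb with parameter $L$, an item is usable iff it is usable at the end and at all but at most $h/L^2$ teeth.
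- At a sorting comb, the classes are matched with the teeth. An item is usable iff it is usable at the end and at the tooth of its class.

Suppose that at most $k$ items outside $D$ are unusable at each tooth and at the end of a comb. At an amplifying comb, at most $(1+L^2)k$ are then unusable. At a sorting comb, at most $2k$ are, if the best of the $b$ cyclic matchings is chosen. So the set $E$ of items unusable at the first comb satisfies

$$|E|\le|D|+\big(2(\ln b)^6\big)^{20}\,m/b\le m/4.$$

We now pass a distribution on usable items through each comb, by repeatedly splitting it into a mixture of a distribution sent to a tooth and one sent onward. Supports never grow, and each tooth or end receives only items usable there. At the start of a round, some class has mass at least $1/b=e^{-L_0}$.

*Step 4: amplifying.* Let $y$ enter a comb with parameter $L$, with $y(G)\ge e^{-L}$ for some class $G$. Put $q=L^{-2}$. We arrange, at cost $O(1/L)$, that every distribution leaving the comb gives some class mass at least $q$. This is the entry condition for the next comb, since $q=e^{-2\ln L}$.

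If $y(G)\ge q$ already, send $y$ to the end. Otherwise let $U_i$ be the set of items unusable at tooth $i$. Since $\sum_iy(U_i)\le qh$, at least $h/2$ teeth have $y(U_i)\le2q$. Only those teeth are used, in order.

Put $\theta=4L/h$ and start with $f=y$. As long as $f(G)<2q$, do the following at the next such tooth $i$.

- Choose a class $G'\ne G$ that maximizes $f(G'\setminus U_i)$.
- Let $\beta$ be the restriction of $f$ to $G'\setminus U_i$, rescaled to have mass $2q$.
- Let $g$ be $\beta$ plus the restriction of $f$ to the complement of $G\cup U_i$.
- Send $g$ to the tooth and continue with $f'=(f-\theta g)/(1-\theta)$.

Once $f(G)\ge2q$, send $f$ to the end.

Each step multiplies $f(G)$ by $1/(1-\theta)\ge e^\theta$. So the number of steps is at most $L/\theta+1\le2L/\theta=h/2$, and there are enough teeth.

An entry outside $G$ increases only when its item lies in $U_i$. That happens at most $qh$ times, so such entries stay below $e^{2\theta qh}y(a)=e^{8/L}y(a)\le1.1\,y(a)$. In particular, $f(U_i\setminus G)\le4q$ at each tooth used.

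The mass outside $G$ falls by at most $4\theta q$ per step, so it stays above $1-q-8/L\ge0.9$. Hence $f(G'\setminus U_i)\ge1/(2b)\ge4\theta q$. It follows that $\beta$ is well defined and $f'\ge0$.

All the vectors $f$ and $g$ therefore have mass between $1/2$ and $2$. After normalization, each $g$ gives its class $G'$ mass at least $q$, and the final $f$ gives $G$ mass at least $q$. Moreover,

$$|f-g|\le8q,\qquad|f'-f|=\frac{\theta}{1-\theta}|f-g|\le16\theta q.$$

So each path through the comb has length at most $32Lq+8q=O(1/L)$.

*Step 5: sorting.* A distribution entering the sorting comb gives some class mass at least $e^{-100}$. Send that class to the end and every other class to its own tooth. By (A), the cost along the comb is at most 100, and the step to a tooth costs at most 1. Each distribution leaving the comb is carried by a single class.

Thus each round fixes one digit at cost $O(1)$. After twenty rounds the distribution is a point mass on an item that is not dead, and so is executable at cost zero. By (B), the original distribution is executable at $u$ at cost $O(1)$. ⊣
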